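\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\len}{\operatorname{len}}
\renewcommand{\d}{\mathrm{d}}

\begin{document}
\title{The tridiagonal matrix of the KMK transform\\ of the Poissonized Plancherel measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kerov-Markov-Krein transform $\mu_\lambda$ of a partition is the spectral measure of a finite Jacobi matrix. For the Poissonized Plancherel measure with parameter $n$ we prove an analogue of Trotter's theorem on the tridiagonal form of the GUE. The matrix has about $32\sqrt n/(3\pi^2)$ rows, and its mean square Hilbert-Schmidt distance from an explicit deterministic matrix is of exact order $\log n$. The deviations of its entries, multiplied by $n^{1/4}$ and tested against smooth functions, converge to two independent log-correlated Gaussian fields. For the Poissonized Jack-Plancherel measure with any $\beta>0$ we prove exact formulas for averages weighted by the Hankel determinants of $\mu_\lambda$. These determinants have mean one, the weighted averages of the orthogonal polynomials are Lommel polynomials, and the Diaconis-Shahshahani moment identities hold with two independent random partitions in place of the Gaussian variables.
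\end{abstract}

\section{Introduction}
Two classical descriptions of the Gaussian Unitary Ensemble (GUE) are the genus expansion of its moments and its reduction to a tridiagonal matrix. Waters \cite{W} looked for an analogue of the first in the Kerov-Markov-Krein (KMK) transform of the Poissonized Plancherel measure
\begin{align}
\mathbb P(\lambda)=e^{-n}n^{|\lambda|}\left(\frac{\dim\lambda}{|\lambda|!}\right)^2, \qquad\qquad \text{PP}(n). \nonumber
\end{align}
In this paper we find an analogue of the second.

It will be useful to define the transform for a general Jack parameter. Fix $s,t>0$. We number rows and columns from zero, and give the box in row $r$ and column $c$ the content $cs-rt$. Each box of $\lambda$ has two hook lengths
\begin{align}
h^+=(\mathrm{arm}+1)s+\mathrm{leg}\cdot t,\qquad h^-=\mathrm{arm}\cdot s+(\mathrm{leg}+1)t, \nonumber
\end{align}
and $H_{s,t}(\lambda)$ is the product of $h^+h^-$ over all boxes. The Poissonized Jack-Plancherel measure JP$(s,t)$ is $\mathbb P(\lambda)=e^{-1/(st)}/H_{s,t}(\lambda)$. It has $n=1/(st)$ boxes on average and Dyson index $\beta=2t/s$. The case $s=t=n^{-1/2}$ is PP$(n)$.

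Let $x_1<\dots<x_m$ be the contents of the boxes which can be added to $\lambda$; we call these boxes corners. Let $y_1<\dots<y_{m-1}$ be the contents of the removable boxes, shifted by $s-t$. The two sequences interlace, and the KMK transform \cite{K93,K00} is the probability measure $\mu_\lambda=\sum w_i\delta_{x_i}$ given by
\begin{align}
\int\frac{\d\mu_\lambda(x)}{u-x}=\frac{\prod_j(u-y_j)}{\prod_i(u-x_i)}. \label{kmk}
\end{align}
There is a unique symmetric tridiagonal $m\times m$ matrix $J$, with diagonal $b_1,\dots,b_m$ and positive off-diagonal $a_1,\dots,a_{m-1}$, such that $(J^d)_{11}=\int x^d\,\d\mu_\lambda$ for all $d$. Its entries are the recurrence coefficients of the monic orthogonal polynomials $p_k$ of $\mu_\lambda$. We put $a_k=0$ for $k\ge m$ and $b_k=0$ for $k>m$.

Under PP$(n)$ the measure $\mu_\lambda$ tends to the semicircle law, so $a_k\to1$ and $b_k\to0$ for fixed $k$. This says nothing about most of the matrix. To describe all of it, define
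\begin{align}
T(r)=\frac8{\pi^2}\int_r^1\left(y+\frac{\arcsin y}{\sqrt{1-y^2}}\right)\sqrt{y^2-r^2}\,\d y,\qquad 0\le r\le1. \label{T}
\end{align}
This function decreases from $\tau_*=32/(3\pi^2)$ to $0$. Let $a(\tau)$ be its inverse, with $a(\tau)=0$ for $\tau\geq\tau_*$, and let $\bar a_k=a(k/\sqrt n)$. Our main result is the following.

\begin{theorem}\label{main}
Let $\lambda$ have law PP$(n)$. There are constants $c,C>0$ such that for all large $n$
\begin{align}
c\log n\le \E\sum_{k\ge1}\left[(a_k-\bar a_k)^2+b_k^2\right]\le C\log n. \nonumber
\end{align}
\end{theorem}

Thus the root mean square error of an entry has order $n^{-1/4}\sqrt{\log n}$, and on average only $O(\delta^{-2}\log n)$ entries are off by more than $\delta$. The next theorem explains the logarithm. For $x=2\cos\phi$ with $0\le\phi\le\pi$, let $S_d(x)=\sin(d\phi)/(\pi d)$, $S_0(x)=\phi/\pi$, and $\bar S_d=\delta_{d0}-S_d$. Put
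\begin{align}
\chi(x)=\sum_{d\in\mathbb Z}\left(S_d^2-S_{d-1}S_{d+1}\right)\left(\bar S_d^2-\bar S_{d-1}\bar S_{d+1}\right). \label{chi}
\end{align}
This function is even and continuous, and we will see that it is positive on $(-2,2)$.

\begin{theorem}\label{clt}
Let $\lambda$ have law PP$(n)$. Let $\varphi$ be an odd and $\psi$ an even smooth real function, and set
\begin{align}
f(x)=x\int_0^{\pi/2}\left[\tfrac12\varphi\left(\tfrac x2\sin\theta\right)+\psi\left(\tfrac x2\sin\theta\right)\sin\theta\right]\d\theta. \label{f}
\end{align}
Then as $n\to\infty$ the random variable
\begin{align}
X(\varphi,\psi)=n^{-1/4}\sum_{k\ge1}\left[\varphi(\bar a_k)(a_k-\bar a_k)+\psi(\bar a_k)b_k\right] \nonumber
\end{align}
converges in law to a centered Gaussian with variance $\int_{-2}^2f^2\chi\,\d x$.
\end{theorem}

Every test function in $C_c^\infty(0,\tau_*)$ can be written as $\varphi\circ a$ and as $\psi\circ a$. After a change of variables in (\ref{f}), the theorem says that $n^{1/4}(a_k-\bar a_k)$ and $n^{1/4}b_k$, as functions of $\tau=k/\sqrt n$, converge against such test functions to the generalized fields
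\begin{align}
\mathcal A(\tau)=|a'|\int_{2a<|x|<2}\frac{|x|\sqrt{\chi(x)}}{\sqrt{x^2-4a^2}}\,\d W(x),\qquad
\mathcal B(\tau)=|a'|\int_{2a<|x|<2}\frac{4a\sgn(x)\sqrt{\chi(x)}}{\sqrt{x^2-4a^2}}\,\d W(x). \nonumber
\end{align}
Here $a=a(\tau)$ and $\d W$ is white noise. The two fields are independent by parity. As $\tau'\to\tau$, the covariance of $\mathcal A$ is asymptotic to $2a(a')^2\chi(2a)\log(1/|\tau-\tau'|)$, and that of $\mathcal B$ to four times this.

Our last result is exact and holds for all $\beta$. Let $\Delta$ be the Vandermonde determinant, and for a function $g$ of $k$ variables write
\begin{align}
[g]_k=\frac1{k!}\int g(u_1,\dots,u_k)\,\Delta(u)^2\,\d\mu_\lambda(u_1)\cdots\d\mu_\lambda(u_k). \nonumber
\end{align}
By Heine's formulas $[1]_k$ is the Hankel determinant $D_k=\prod_{j<k}a_j^{2(k-j)}$, and $[\prod_i(u-u_i)]_k=D_kp_k(u)$. Both are understood to be zero if $k>m$.

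\begin{theorem}\label{exact}
Let $s,t>0$, $k\ge1$, and $z_i=(k-1-i)s-it$ for $i\in\mathbb Z$. Let $\lambda$ have law JP$(s,t)$. Let $\rho,\kappa$ be independent with laws JP$(s,s+t)$ and JP$(t,s+t)$, and put
\begin{align}
P_d=\sum_{i=0}^{k-1}z_i^d+\sum_{i\ge1}\left[(z_{i-1}+s\rho_i)^d-z_{i-1}^d\right]+\sum_{i\ge1}\left[(z_{k-i}-t\kappa_i)^d-z_{k-i}^d\right]. \nonumber
\end{align}
If $l\geq0$ and $d_1,\dots,d_l$ are positive integers with sum at most $2k+1$, then
\begin{align}
\E\Big[\prod_{j=1}^l\big(u_1^{d_j}+\dots+u_k^{d_j}\big)\Big]_k=\E\prod_{j=1}^lP_{d_j}. \label{DS}
\end{align}
In particular $\E D_k=1$. Furthermore
\begin{align}
\E\, D_kp_k(u)=\sum_{0\le j\le k/2}(-1)^j\binom{k-j}{j}\prod_{i=j}^{k-1-j}(u-z_i). \label{lommel}
\end{align}
\end{theorem}

The right hand side of (\ref{lommel}) is a Lommel polynomial \cite[\S9.6]{Wat}. It is the characteristic polynomial of the tridiagonal matrix with diagonal $z_0,\dots,z_{k-1}$ and ones beside the diagonal. The partition $\rho$ has Dyson index $\beta+2$ and the transpose of $\kappa$ has index $2\beta/(\beta+2)$. For PP$(n)$ these are $4$ and $1$.

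The weight $D_k$ matters. Since $\log a_j\le a_j-1$, theorem \ref{main} shows that under PP$(n)$ we typically have $D_k\le e^{-cn}$ when $k$ is a positive multiple of $\sqrt n$. In that range theorem \ref{exact} describes atypical partitions. We do not prove theorems \ref{main} and \ref{clt} for $\beta\ne2$. We also expect, but do not prove, that $\max_k(|a_k-\bar a_k|+|b_k|)\to0$ in probability.

\section{Tridiagonal matrices for GUE}\label{gue}
In this section we recall the random matrix results which our theorems parallel, and the sources of our methods.

Trotter \cite{Tr} and Dumitriu and Edelman \cite{DE} showed that the Gaussian ensembles have tridiagonal forms with independent entries. For the GUE of size $N$ one has $a_k\approx\sqrt{1-k/N}$ and $b_k\approx0$, with errors of order $N^{-1/2}$. The sum in theorem \ref{main} then stays bounded, and the fluctuations are white noise. Our theorems should be compared with the case $N=\sqrt n$. The profile is different because the eigenvalues of $J$, counted without their weights, do not follow the semicircle law. The noise is different because the number of corners in an interval has variance proportional to its length.

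The limit theorems of Kerov \cite{K93} and of Ivanov and Olshanski \cite{IO} for $\mu_\lambda$, and their extensions to Jack measures \cite{DF,M}, control a bounded number of rows of $J$. For discrete orthogonal polynomials of degree comparable to the number of nodes, potential theory gives the limiting distribution of zeros \cite{R,KR}. The Abel transform which relates a slowly varying Jacobi matrix to its density of states is also well known \cite{DM,KVA}. Together with the local statistics of \cite{BOO}, these works predict the profile (\ref{T}). The Riemann-Hilbert analysis of recurrence coefficients in \cite{BKMM} requires regularly placed nodes and analytic weights, whereas our nodes and weights are random at the lattice scale. We use instead the convexity of the tridiagonal Hamiltonian, an idea which Krishnapur, Rider and Vir\'ag \cite{KRV} applied to $\beta$-ensembles with convex potentials. Our matrix is not distributed according to such a Hamiltonian. The point is that it nearly minimizes one, and that the potential generated by the corners turns out to be uniformly convex. The mean number of corners has been studied in detail by Han and Xiong \cite{HX}.

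If $\mu_\lambda$ is replaced by the semicircle law, then $[\,\cdot\,]_k$ is the average over the numbers $2\cos\theta_i$, where $e^{\pm i\theta_i}$ are the eigenvalues of a Haar matrix in $USp(2k)$. Diaconis and Shahshahani \cite{DS} proved that low moments of traces in this group are exactly Gaussian, and Hughes and Rudnick \cite{HR} extended the range to degree $2k+1$. Formula (\ref{DS}) is a deformation of this statement with the same range. Its proof uses a correspondence between diagrams with marked corners and pairs of diagrams. This correspondence and the parameters $(s,s+t)$, $(t,s+t)$ occur in the work of Nakajima and Yoshioka \cite{NY} on sheaves on the blown-up plane. We verify directly what we need of it.

\section{Moll's expansion}
Introduce a parameter $q>0$ by giving $\lambda$ the probability $e^{-q/(st)}q^{|\lambda|}/H_{s,t}(\lambda)$. Let $M_d=\int x^d\,\d\mu_\lambda$, and give $M_d$ weight $d$. Using the Lax operator of Nazarov and Sklyanin \cite{NS}, Moll \cite[(1.26), (1.28)]{M} proved that the joint cumulant of $M_{d_1},\dots,M_{d_l}$ is $(st)^{l-1}$ times a polynomial in $q$, $st$ and $s-t$.\footnote{The operator used in \cite{W} retains only the two diagonals of the Lax operator next to the main one. This changes the sixth moment under PP$(n)$ from $5+10n^{-1}+n^{-2}$ to $5+8n^{-1}+n^{-2}$. We do not use the formulas of \cite{W}.} At $s=t=0$ and $q=1$ the polynomial $\E M_d$ is the $d^{\text{th}}$ moment of the semicircle law on $[-2,2]$.

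By scaling, the cumulant is homogeneous of degree $\sum d_j$ when $s,t,q$ have degrees $1,1,2$. Divisibility by $(st)^{l-1}$ passes to cumulants of $l$ monomials in the $M_d$, by the usual expansion of cumulants of products over connected set partitions. For fixed $s,t$ this has two consequences.
\begin{itemize}
\item[(M1)] The joint cumulant of $l$ polynomials in the moments, of weights at most $W_1,\dots,W_l$, is a polynomial in $q$ of degree at most $\frac12\sum W_j-l+1$.
\item[(M2)] If $Q$ is homogeneous of weight $2j$, then the coefficient of $q^j$ in $\E Q$ is the value of $Q$ at the semicircle law.
\end{itemize}

We use the same $q$ for $\rho$ and $\kappa$, and claim that
\begin{align}
\E\prod_jP_{d_j}\ \text{ is a polynomial in $q$ of degree at most }\tfrac12\sum_jd_j. \label{degP}
\end{align}
Let $C_j$ be the sum of the $j^{\text{th}}$ powers of the contents of a diagram. Adding a box of content $c$ multiplies (\ref{kmk}) by $1+st/((u-c-s)(u-c+t))$. Taking logarithms and expanding at infinity, we find that $st\,C_j$ is a polynomial in the moments of weight $j+2$, whose top homogeneous part does not depend on $s,t$. Telescoping each row in the definition of $P_d$ gives
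\begin{align}
P_d=ds\,C_{d-1}(\rho)+(-1)^d\,dt\,C_{d-1}(\kappa)+\dots, \nonumber
\end{align}
where each diagram has its own contents, and the dots are a constant plus a linear combination of $C_j$'s with $j<d-1$. Thus $P_d$ has weight at most $d+1$. By independence and (M1), cumulants of order $l\ge2$ have degree at most $\frac12\sum d_j+1-\frac l2\le\frac12\sum d_j$. For $l=1$ the only possible term of degree above $d/2$ is $q^{(d+1)/2}$ with $d$ odd. By (M2) its coefficient is a multiple of
\begin{align}
\frac{s}{s(s+t)}-\frac{t}{t(s+t)}=0. \nonumber
\end{align}
Expanding moments in cumulants proves (\ref{degP}).

\section{Rook placements on corners and pairs of partitions}
We now prove theorem \ref{exact}. The quantity $[g]_k$, for symmetric $g$, is a sum over sets $S$ of $k$ corners with weights
$W(\lambda,S)=\Delta(S)^2\prod_{x_i\in S}w_i$.
The boxes of $S$ lie in distinct rows and columns. List them as $(r_i,c_i)$, $0\le i<k$, with $r_i$ increasing and $c_i$ decreasing, and define partitions $\rho,\kappa$ with at most $k$ parts by
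\begin{align}
c_i=k-1-i+\rho_{i+1},\qquad r_i=i+\kappa_{k-i}. \nonumber
\end{align}
The $i^{\text{th}}$ box has content $X_i=z_i+s\rho_{i+1}-t\kappa_{k-i}$. If $\len(\rho)+\len(\kappa)\le k$, at most one of the two shifts is nonzero for each $i$, so $\sum X_i^d=P_d$. The diagram $\lambda$ contains every box which precedes a box of $S$ in its row or column. There are $\sum(r_i+c_i)-\binom k2$ of these, so
\begin{align}
|\lambda|\ge\binom k2+|\rho|+|\kappa|. \label{size}
\end{align}

\begin{lemma}\label{bij}
The map $(\lambda,S)\mapsto(\rho,\kappa)$ is a bijection from the pairs with $|\lambda|\le\binom k2+k$ to the pairs with $|\rho|+|\kappa|\le k$. For these pairs (\ref{size}) is an equality, and
\begin{align}
\frac{W(\lambda,S)}{H_{s,t}(\lambda)}=\frac1{H_{s,s+t}(\rho)\,H_{t,s+t}(\kappa)}. \nonumber
\end{align}
\end{lemma}

\begin{proof}
By (\ref{size}) it suffices to examine the preimages of a pair with $|\rho|+|\kappa|\le k$.

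Suppose first that $\len(\rho)+\len(\kappa)<k$. Then $r_0=c_{k-1}=0$, and consecutive boxes of $S$ lie in adjacent rows or adjacent columns. There is no room for another corner, so $\lambda$ is the unique diagram whose set of corners is $S$. It is the union of the rectangles
\begin{align}
R_{ij}=\{(r,c):\ r_{i-1}\le r<r_i,\ c_j\le c<c_{j-1}\},\qquad 1\le i\le j\le k-1. \nonumber
\end{align}
The width of $R_{ij}$ is one unless $j\le\len(\rho)$, and its height is one unless $i\ge k-\len(\kappa)$. These conditions exclude each other. Thus every box shares a row or column with a box of $S$, and (\ref{size}) is an equality.

The zeros of (\ref{kmk}) are $Y_j=c_{j-1}s-r_jt$, and taking residues gives $W=\prod_{i,j}|X_i-Y_j|$. For $i\le j$, the factor $Y_i-X_j$ is $h^+$ of the box $(r_i-1,c_j)$, and $X_{i-1}-Y_j$ is $h^-$ of the box $(r_{i-1},c_{j-1}-1)$. So dividing $H_{s,t}(\lambda)$ by $W$ deletes one $h^+$ and one $h^-$ from each rectangle. Nothing remains of a rectangle with one box. If $j\le\len(\rho)$, then $R_{ij}$ is a row of boxes with leg $l=j-i$ and arms $l+e$, where $\rho_i-\rho_j\le e\le\rho_i-\rho_{j+1}$. Their hook lengths are
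\begin{align}
h^+=(e+1)s+l(s+t),\qquad h^-=(e-1)s+(l+1)(s+t). \nonumber
\end{align}
We delete the largest $h^+$ and the smallest $h^-$. What remains are the $(s,s+t)$ hook lengths of the boxes with leg $l$ in the part $\rho_i$. These rectangles therefore contribute $H_{s,s+t}(\rho)$. By transposition, those with $i\ge k-\len(\kappa)$ contribute $H_{t,s+t}(\kappa)$.

The only other case is $\rho=1^p$, $\kappa=1^{k-p}$. Then (\ref{size}) must be an equality, $\lambda$ is the staircase $(k,k-1,\dots,1)$, and $S$ omits only the corner $(p,k-p)$. By the first case, the set of all $k+1$ corners has weight $H_{s,t}(\lambda)$. Omitting a corner $x$ divides the weight by the product of the distances from $x$ to all other poles and zeros of (\ref{kmk}). This product is
\begin{align}
\prod_{l=0}^{p-1}\big(s+l(s+t)\big)(l+1)(s+t)\ \prod_{l=0}^{k-p-1}\big(t+l(s+t)\big)(l+1)(s+t), \nonumber
\end{align}
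which equals $H_{s,s+t}(1^p)H_{t,s+t}(1^{k-p})$.
\end{proof}

The normalizing constants match because $\frac1{st}=\frac1{s(s+t)}+\frac1{t(s+t)}$. By lemma \ref{bij}, the left hand side of (\ref{DS}) divided by $q^{\binom k2}$ agrees with the right hand side as a power series modulo $q^{k+1}$. The bracket in (\ref{DS}) is a polynomial in the moments of weight $k(k-1)+\sum d_j$. By (M1) and (\ref{degP}) both series are polynomials of degree at most $\lfloor\frac12\sum d_j\rfloor\le k$. Hence they are equal, and $q=1$ gives (\ref{DS}).

For (\ref{lommel}), write $q^{-\binom k2}\E\, D_kp_k(u)=\sum_jq^jQ_j(u)$. By (M1), $Q_j$ has degree at most $k-2j$. By (M2) its coefficient of $u^{k-2j}$ is that of the Chebyshev polynomial $U_k(u/2)$, namely $(-1)^j\binom{k-j}j$. Only pairs with $|\rho|+|\kappa|\le j$ contribute to $Q_j$, and these have $X_i=z_i$ for $j\le i\le k-1-j$. So $Q_j$ vanishes at these $k-2j$ points. This determines $Q_j$ and completes the proof of theorem \ref{exact}.

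\section{Statistics of corners}
From now on $\lambda$ has law PP$(n)$ and $N=\sqrt n$ is large. The letters $c,C$ denote positive constants independent of $N$.

For $x\in\mathbb Z$ let $\eta_x$ be the indicator of $x\in\{\lambda_i-i:i\geq1\}$. Then $\xi_x=\eta_{x-1}(1-\eta_x)$ indicates a corner at $x/N$. Borodin, Okounkov and Olshanski \cite{BOO} proved that $\eta$ is determinantal with the projection kernel
\begin{align}
K(x,y)=\sum_{j\ge1}\mathcal J_{x+j}(2N)\mathcal J_{y+j}(2N), \nonumber
\end{align}
where $\mathcal J$ is the Bessel function. Extend $S_d$ to $\mathbb R$ by taking $\phi=0$ to the right of $2$ and $\phi=\pi$ to the left of $-2$. The limiting density of corners is
\begin{align}
\sigma(x)=S_0(1-S_0)+S_1^2=\frac{\phi(\pi-\phi)+\sin^2\phi}{\pi^2}. \label{sigma}
\end{align}

\begin{lemma}\label{kernel}
For each fixed $d\in\mathbb Z$,
\begin{align}
\sum_{|x|\le4N}|K(x,x+d)-S_d(x/N)|=O(N^{1/3}),\qquad \sum_{|x|\le3N}|\E\xi_x-\sigma(x/N)|=O(N^{1/3}). \nonumber
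\end{align}
For $|x|\ge2N$ we have $\E\xi_x\le CN^{1/3}\exp(-(|x|-2N)N^{-1/3})$.
\end{lemma}

\begin{proof}
The numbers $\mathcal J_y(2N)$ are the Fourier coefficients of $e^{2iN\sin\theta}$. Hence the signed measure $\sum_y\mathcal J_y(2N)\mathcal J_{y+d}(2N)\delta_{y+d/2}$ has Fourier transform $i^d\mathcal J_d(4N\sin\frac\theta2)$. The image of $\pi^{-1}\cos(d\phi)\,\d\phi$ on $[0,\pi]$ under $2N\cos\phi$ has transform $i^d\mathcal J_d(2N\theta)$. The masses which these measures give to $(v,\infty)$ are $K(x,x+d)$ with $x=\lfloor v-d/2\rfloor$, and $S_d(v/N)$. The squared $L^2(\d v)$ distance between these two functions is
\begin{align}
\frac1{2\pi}\int_{\mathbb R}\left|\mathcal J_d\left(4N\sin\tfrac\theta2\right)-\mathcal J_d(2N\theta)\right|^2\frac{\d\theta}{\theta^2}. \nonumber
\end{align}
Both $\mathcal J_d(z)$ and $\mathcal J_d'(z)$ are $O((1+|z|)^{-1/2})$. So for $|\theta|\le\pi$ the integrand is at most $CN^{-1}|\theta|^{-3}\min(1,N^2\theta^6)$, which integrates to $O(N^{-1/3})$. The range $|\theta|>\pi$ gives $O(N^{-1}\log N)$. The Cauchy-Schwarz inequality and the bounded variation of $S_d$ give the first estimate. The second follows from $\E\xi_x=K(x-1,x-1)(1-K(x,x))+K(x-1,x)^2$.

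Shifting the contour in the Fourier integral gives $|\mathcal J_y(2N)|\le e^{2N\sinh v-yv}$ for $v>0$. Take $v=N^{-1/3}$ and use $\E\xi_x\le K(x-1,x-1)$. This proves the last estimate for $x>0$, and transposition gives it for $x<0$.
\end{proof}

Let $\Omega$ be the event that all corners lie in $[-3,3]$. By the lemma $\mathbb P(\Omega^c)\le Ce^{-cN^{2/3}}$.

A determinantal process whose kernel is an orthogonal projection is negatively associated: increasing functions of disjoint sets of variables have nonpositive covariance \cite{Ly}. Suppose that the real functions $F,G$ depend on disjoint finite sets $A,B$ of variables, and change by at most one when a variable is flipped. Then $\sum_A\eta_x\pm F$ and $\sum_B\eta_y\pm G$ are increasing. Adding the resulting inequalities in pairs gives
\begin{align}
|\Cov(F,G)|\le\sum_{x\in A,\,y\in B}K(x,y)^2. \label{NA}
\end{align}
Since $\sum_yK(x,y)^2=K(x,x)\leq1$, it follows that
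\begin{align}
\sum_y|\Cov(\xi_x,\xi_y)|\le C. \label{covsum}
\end{align}
Also $\sum_dS_d^2=S_0$, so lemma \ref{kernel} implies, for fixed $L\geq1$,
\begin{align}
\lim_{N\to\infty}\frac1N\sum_{|x|\le4N}\ \sum_{|y-x|>L}K(x,y)^2=\int_{-4}^4\sum_{|d|>L}S_d(x)^2\,\d x\le\frac CL. \label{tail}
\end{align}

\begin{lemma}\label{cornerclt}
Let $g_N$ be uniformly bounded real functions on $[-3,3]$ with Lipschitz constants $o(N)$, and suppose $\int_{-2}^2g_N^2\chi\to v$. Then
$Z=N^{-1/2}\sum_{|x|\le3N}g_N(x/N)(\xi_x-\E\xi_x)$
converges in law to a centered Gaussian of variance $v$. The function $\chi$ is positive on $(-2,2)$.
\end{lemma}

\begin{proof}
First consider the sine process with kernel $S_{x-y}$ at a fixed $\phi$. Write $\eta_x$ as a product of free fermions and apply Wick's theorem to $\Cov(\xi_0,\xi_d)$. The terms with two contractions between $\xi_0$ and $\xi_d$ are constant multiples of $S_{d+i}\bar S_{d+j}$. These sum to zero over $d$, because $S$ and $\bar S$ are complementary projections. The terms with four contractions give the summand of (\ref{chi}). Thus $\sum_d\Cov(\xi_0,\xi_d)=\chi$. Moreover
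\begin{align}
S_d^2-S_{d-1}S_{d+1}=\frac1{4\pi^2}\iint_{[-\phi,\phi]^2}e^{id(\theta+\theta')}\big(1-\cos(\theta-\theta')\big)\,\d\theta\,\d\theta'. \nonumber
\end{align}
For $0<\phi<\pi$ these are the Fourier coefficients of a continuous nonnegative function which is positive at $0$. The same holds for $\bar S$, using the complementary arc. Parseval's identity gives $\chi>0$.

Under PP$(n)$, the covariance $\Cov(\xi_x,\xi_{x+d})$ is a polynomial in finitely many entries of $K$. Using lemma \ref{kernel} for bounded $d$ and (\ref{NA}), (\ref{tail}) for the rest, we get $\operatorname{Var}Z\to v$.

We finish with Newman's block argument \cite{New}. Delete the terms of $Z$ with $x$ divisible by $\lfloor N^{1/4}\rfloor$. By (\ref{covsum}) their sum has variance $o(1)$. The remaining terms form block sums $Z_j=O(N^{-1/4})$ which depend on disjoint intervals of variables. By (\ref{tail}), the sum of $K(x,y)^2$ over pairs in different intervals is $o(N)$. Flipping a variable changes $Z_j$ by $O(N^{-1/2})$, so (\ref{NA}) gives $\sum\operatorname{Var}Z_j\to v$. Applying (\ref{NA}) to real and imaginary parts, one block at a time, also gives $\E\prod e^{iuZ_j}-\prod\E e^{iuZ_j}\to0$. Lindeberg's theorem completes the proof.
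\end{proof}

\section{Calculation of the profile}
Let $\Phi(z)=2\int\log|z-y|\,\sigma(y)\,\d y$. Since $\sigma$ is H\"older continuous with compact support, $\Phi$ is Lipschitz on $\mathbb C$ and continuously differentiable on $\mathbb R$. The sine series of (\ref{sigma}) is
\begin{align}
\sigma(2\cos\phi)=\frac{32}{\pi^3}\sum_{j\text{ odd}}\frac{\sin j\phi}{j^3(4-j^2)}. \nonumber
\end{align}
Convolution with $\mathrm{p.v.}\,1/x$ takes $\sin j\phi$ to $\pi\cos j\phi$ on $[-2,2]$. Therefore
\begin{align}
\Phi''(2\cos\phi)=\frac{32}{\pi^2}\sum_{j\text{ odd}}\frac1{j^2(4-j^2)}\,\frac{\sin j\phi}{\sin\phi}. \nonumber
\end{align}
The first term of the sum is $1/3$. The others have total absolute value at most $\sum_{j=3,5,\dots}1/(j(j^2-4))=1/12$. Let $V$ be the even $C^2$ function which equals $\Phi$ on $[-2,2]$ and has constant second derivative outside. We have shown that
\begin{align}
\frac8{\pi^2}\le V''\le\frac{40}{3\pi^2}. \label{convex}
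\end{align}
The function $\Phi$ is concave on each side of $[-2,2]$, so $U=V-\Phi\ge0$ on $\mathbb R$. On $[-3,3]$ we have $U(x)\le C(|x|-2)_+$.

Let $\omega_r$ be the arcsine density on $[-2r,2r]$. We will use twice the identity
\begin{align}
\int_u^v\frac{2r\,\d r}{\sqrt{(r^2-u^2)(v^2-r^2)}}=\pi,\qquad 0\le u<v. \label{abel}
\end{align}
Differentiating (\ref{T}) gives
\begin{align}
-T'(r)=\frac{8r}{\pi^2}\int_r^1\left(y+\frac{\arcsin y}{\sqrt{1-y^2}}\right)\frac{\d y}{\sqrt{y^2-r^2}}. \nonumber
\end{align}
The substitution $y^2=r^2+(1-r^2)\sin^2\theta$ shows that this is smooth and positive on $(0,1)$. Exchanging integrals and using (\ref{abel}), we find for $|x|<2$ that
\begin{align}
\int_0^{\tau_*}\omega_{a(\tau)}(x)\,\d\tau=-\int_0^1\omega_r(x)T'(r)\,\d r=\frac2{\pi^2}\int_{|x|/2}^1\left(y+\frac{\arcsin y}{\sqrt{1-y^2}}\right)\d y=\sigma(x). \label{mix}
\end{align}
In particular $\int\sigma=\tau_*$.

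For a function $g$ and $d\in\{0,1\}$ define
\begin{align}
\langle g\rangle_d(r)=\frac1\pi\int_0^\pi g(2r\cos\theta)\cos(d\theta)\,\d\theta. \nonumber
\end{align}
This is the $(k,k+d)$ entry of $g$ applied to the doubly infinite Jacobi matrix with diagonal $0$ and off-diagonal $r$. Let $h=\langle V'\rangle_1$. The logarithmic potential of $\omega_v$ has derivative $0$ on its support and $\sgn(x)(x^2-4v^2)^{-1/2}$ outside. By (\ref{mix}) and (\ref{abel}), for $0\le r\le1$,
\begin{align}
rh(r)=\frac12\int xV'(x)\omega_r(x)\,\d x=-\int_0^rT'(v)\int_{|x|>2v}\frac{|x|\,\omega_r(x)}{\sqrt{x^2-4v^2}}\,\d x\,\d v=\tau_*-T(r). \nonumber
\end{align}
By (\ref{convex}), $h'$ lies between two positive constants, and $h(0)=0$. So $r\mapsto rh(r)$ has an inverse $\alpha$ on $[0,\infty)$, which we extend by zero to negative arguments. It satisfies
\begin{align}
a(\tau)=\alpha(\tau_*-\tau),\qquad cy^{-1/2}\le\alpha'(y)\le Cy^{-1/2}\quad(y>0). \label{alpha}
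\end{align}

\section{Slowly varying Jacobi matrices}
We write $\|\cdot\|$ for the Hilbert-Schmidt norm, and pad matrices with zeros when their sizes differ. Expanding in the eigenbases of two symmetric matrices $P,Q$ gives the standard inequalities $\|g(P)-g(Q)\|\le\operatorname{Lip}(g)\|P-Q\|$ and
\begin{align}
\tfrac12\inf f''\,\|P-Q\|^2\le\tr\left[f(P)-f(Q)-f'(Q)(P-Q)\right]\le\tfrac12\sup f''\,\|P-Q\|^2. \label{klein}
\end{align}
For real $1\le\ell\le7N$ let $J^{(\ell)}$ have diagonal zero and off-diagonal entries $a_k^{(\ell)}=\alpha((\ell-k)/N)$. The matrix $\bar J=J^{(\tau_*N)}$ has entries $\bar a_k$. Fix $R\geq\max(3,2\alpha(7))$. Norms of functions will be taken on $[-R,R]$, which contains the spectra of all these matrices.

\begin{lemma}\label{slow}
Uniformly in $\ell,\ell'$, and for $d\in\{0,1\}$,
\begin{align}
\|J^{(\ell)}-J^{(\ell')}\|^2&\le C+C(\ell-\ell')^2N^{-1}\log N, \label{s1}\\
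\sum_{k\ge1}\left|g(J^{(\ell)})_{k,k+d}-\langle g\rangle_d(a_k^{(\ell)})\right|^2&\le C\operatorname{Lip}(g)^2\log N. \label{s2}
\end{align}
If $f$ is a fixed $C^1$ function with $f(0)=0$, then $\tr f(\bar J)=N\int f\sigma+o(\sqrt N)$.
\end{lemma}

\begin{proof}
For $\ell'\le\ell$ and $k\le\ell-1$, (\ref{alpha}) gives $|a_k^{(\ell)}-a_k^{(\ell')}|\le C(\ell-\ell')/\sqrt{N(\ell-k)}$. At most one other index contributes, and (\ref{s1}) follows.

For (\ref{s2}) assume $\operatorname{Lip}(g)=1$. The terms with $k\ge\ell+1$ vanish. By Jackson's theorem $g$ is within $C/L$ of a polynomial of degree $L$. So if two Jacobi matrices with spectra in $[-R,R]$ agree within distance $L$ of $k$, the $(k,k+d)$ entries of their images under $g$ differ by $O(1/L)$. We may therefore extend $J^{(\ell)}$ to $k\le0$ by repeating its first off-diagonal entry, at a cost of $\sum Ck^{-2}$.

Cover $[1,\ell+1]$ by consecutive intervals of length $L=\lceil\sqrt N\rceil$, numbered from the right. Let $P$ be the restriction of the extended matrix to the $j^{\text{th}}$ interval together with $L$ sites on each side. By (\ref{alpha}), its off-diagonal entries vary by at most $\delta_j=C\sqrt{L/(Nj)}$. Let $Q$ be obtained by replacing all of them by one of their values. Then $\|g(P)-g(Q)\|^2\le CL\delta_j^2$. On the middle interval we compare $g(P)$ with $g$ of the extended matrix, and $g(Q)$ with $\langle g\rangle_d$, by Jackson's theorem. Since $\langle g\rangle_d$ is $2$-Lipschitz, this interval contributes at most $CL(\delta_j^2+L^{-2})$. The sum over $j$ is $O(\log N)$.

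For the last statement, note that $\int f\sigma=\int_0^{\tau_*}\langle f\rangle_0(a(\tau))\,\d\tau$ by (\ref{mix}). If $f$ is a polynomial, expanding the trace in paths gives an error $O(1)$, because $a$ has bounded variation. For general $f$, cut $\bar J$ into blocks of length at most $L$ and make the off-diagonal entries constant on each block. This is a perturbation of trace norm $O(\sqrt N)$, so by Lidskii's inequality it changes $\tr f$ by $O(\|f'\|_\infty\sqrt N)$. A constant block of length $L$ has eigenvalues $2r\cos(\pi j/(L+1))$, so its contribution is $L\langle f\rangle_0(r)+O(\|f'\|_\infty)$. The total error is thus $O(\|f'\|_\infty\sqrt N)$. Approximating $f$ by polynomials in $C^1$ improves this to $o(\sqrt N)$.
\end{proof}

\section{The energy of the corners}
In this section we prove the upper bound in theorem \ref{main}. Lemma \ref{kernel} and the identity $\|J\|^2=\sum x_i^2$ show that $\Omega^c$ contributes $o(1)$ to $\E\|J-\bar J\|^2$. We therefore work on $\Omega$, where $m\le7N$. By lemma \ref{kernel} and (\ref{covsum}),
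\begin{align}
\E\left[(m-\tau_*N)^2\,\mathbf 1_\Omega\right]\le CN. \label{m}
\end{align}

On $m\times m$ Jacobi matrices with positive off-diagonal entries define
\begin{align}
F(J)=N\tr V(J)-2\sum_{k=1}^{m-1}(m-k)\log a_k. \nonumber
\end{align}
We first show that $F$ controls the distance from $J^{(m)}$. The derivatives of $F$ in the $b_k$ vanish at $J^{(m)}$, because $V'$ is odd. By the definition of $\alpha$ we have $(m-k)/a_k^{(m)}=Nh(a_k^{(m)})$. So the derivative in $a_k$ at $J^{(m)}$ is
\begin{align}
2N\left[V'(J^{(m)})_{k,k+1}-\langle V'\rangle_1(a_k^{(m)})\right]. \nonumber
\end{align}
By (\ref{s2}) the gradient has norm at most $CN\sqrt{\log N}$. Using (\ref{convex}), (\ref{klein}) and the convexity of $-\log$, we obtain
\begin{align}
F(J)-F(J^{(m)})&\ge\frac{4N}{\pi^2}\|J-J^{(m)}\|^2-CN\sqrt{\log N}\,\|J-J^{(m)}\| \nonumber\\
&\ge\frac{2N}{\pi^2}\|J-J^{(m)}\|^2-CN\log N. \label{coercive}
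\end{align}

Next we express $F$ through spectral data. The two formulas for the last Hankel determinant $D_m$ give $\prod a_k^{2(m-k)}=\Delta(x)^2\prod w_i$. Hence
\begin{align}
F(J)&=\mathcal E(x)+N\sum_iU(x_i)-\sum_i\log w_i+\frac{N^2}2\int\Phi\sigma, \label{split}\\
\mathcal E(x)&=-\sum_{i\ne j}\log|x_i-x_j|+N\sum_i\Phi(x_i)-\frac{N^2}2\int\Phi\sigma. \nonumber
\end{align}
We bound (\ref{split}) from below for $J^{(m)}$ and from above for $J$.

For $J^{(m)}$ the second and third terms are nonnegative. To bound the first, replace each eigenvalue by the uniform probability measure on the circle of radius $1/N$ around it. Let $\nu$ be the sum of these measures minus $N\sigma$. For a large constant $R'$, the kernel $\log(R'/|z-z'|)$ is positive definite on signed measures of finite energy in the disc of radius $R+1$. So the energy of $\nu$ for this kernel is nonnegative. For the kernel $-\log|z-z'|$, each circle has energy $\log N$, and the mutual energy of two circles is at most that of their centers. Since $\Phi$ is Lipschitz, the eigenvalues of $J^{(m)}$ satisfy
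\begin{align}
\mathcal E\ge-m\log N-Cm-(m-\tau_*N)^2\log R'. \nonumber
\end{align}

For $J$ we treat the three random terms of (\ref{split}) in reverse order. By (\ref{kmk}),
\begin{align}
w_i=\prod_{j<i}\frac{x_i-y_j}{x_i-x_j}\ \prod_{j\ge i}\frac{y_j-x_i}{x_{j+1}-x_i}. \nonumber
\end{align}
Since $y_j<x_{j+1}$, the first product, if not empty, is at least $(x_i-y_{i-1})/(x_i-x_1)\ge1/(6N)$. The second obeys the same bound. Thus $-\sum\log w_i\le CN\log N$.

By the last estimate of lemma \ref{kernel},
\begin{align}
\E\Big[\mathbf 1_\Omega\sum_iU(x_i)\Big]\le C\sum_{j\ge0}\frac{j+1}N\,N^{1/3}e^{-jN^{-1/3}}\le C. \nonumber
\end{align}

Finally let $\sigma_x$ be the mass which $N\sigma$ gives to the interval of length $1/N$ centered at $x/N$. Since $\sigma$ is bounded,
\begin{align}
N\Phi(x/N)=2\sum_{y\ne x}\sigma_y\log\frac{|x-y|}N+O(\log N),\qquad |x|\le3N. \nonumber
\end{align}
Also $N\int\Phi\sigma=\sum_x\sigma_x\Phi(x/N)+O(1)$. So on $\Omega$ we have $\mathcal E(x)=Q+O(N\log N)$, where
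\begin{align}
Q=-\sum_{\substack{|x|,|y|\le3N\\ x\ne y}}(\xi_x-\sigma_x)(\xi_y-\sigma_y)\log\frac{|x-y|}N. \nonumber
\end{align}
We always have $|Q|\le CN^2\log N$, so $\E[Q\mathbf 1_\Omega]=\E Q+o(1)$. By (\ref{covsum}) and lemma \ref{kernel},
\begin{align}
\E Q\le C\log N\Big[\sum_{x,y}|\Cov(\xi_x,\xi_y)|+\Big(\sum_x|\E\xi_x-\sigma_x|\Big)^2\Big]\le CN\log N. \nonumber
\end{align}

Together with (\ref{m}), these estimates give $\E[(F(J)-F(J^{(m)}))\mathbf 1_\Omega]\le CN\log N$. We apply (\ref{coercive}), and then replace $J^{(m)}$ by $\bar J$ using (\ref{s1}) and (\ref{m}). The result is
\begin{align}
\E\|J-\bar J\|^2\le C\log N, \label{upper}
\end{align}
which is the upper bound in theorem \ref{main}.

\section{Fluctuations of the entries}
The bound (\ref{upper}) is strong enough to linearize the relation between the entries and the eigenvalues of $J$. The function $f$ in (\ref{f}) is smooth, vanishes at $0$, and satisfies
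\begin{align}
2\langle f'\rangle_1=\varphi,\qquad \langle f'\rangle_0=\psi. \nonumber
\end{align}
For monomials these identities follow from parity and Wallis's formula $(j+1)I_jI_{j+1}=\pi/2$, where $I_j=\int_0^{\pi/2}\sin^j\theta\,\d\theta$. The general case follows by approximation in $C^1$. Now apply (\ref{klein}) to $J$ and $\bar J$, and evaluate the linear term by (\ref{s2}) with $g=f'$. On $\Omega$ this gives
\begin{align}
\Big|\sum_if(x_i)-\tr f(\bar J)-\sqrt N\,X(\varphi,\psi)\Big|\le C\|f''\|_\infty\left(\|J-\bar J\|^2+\log N\right). \label{lin}
\end{align}
The right hand side has mean $O(\log N)$. By lemmas \ref{kernel} and \ref{slow}, $\tr f(\bar J)$ differs from $\sum_{|x|\le3N}f(x/N)\E\xi_x$ by $o(\sqrt N)$. Lemma \ref{cornerclt} now proves theorem \ref{clt}.

It remains to prove the lower bound in theorem \ref{main}. For this we use (\ref{lin}) with oscillating test functions. Fix a nonzero real $\zeta\in C_c^\infty(0,1)$. Let $\psi_j(r)=\zeta(|r|)\cos(2\pi jr)$, and let $f_j$ be the odd function given by (\ref{f}) with $\varphi=0$ and $\psi=\psi_j$. Then $\|f_j'\|_\infty\le Cj$ and $\|f_j''\|_\infty\le Cj^2$. Uniformly for $0<x\le3$,
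\begin{align}
f_j(x)=\int_0^{x/2}\frac{4r\zeta(r)\cos(2\pi jr)}{\sqrt{x^2-4r^2}}\,\d r=\sqrt{\frac x{2j}}\,\zeta(x/2)\cos\left(\pi jx-\frac\pi4\right)+O(j^{-1}). \nonumber
\end{align}
To see this, put $r=x/2-z$. The amplitude is then $z^{-1/2}$ times a smooth compactly supported function of $z$. Its value at $z=0$ gives the main term by a Fresnel integral, and the remainder is integrated by parts once.

Thus the functions $g_j=\sqrt j\,f_j$ are uniformly bounded on $[-3,3]$, and $\int g_j^2\chi$ tends to a limit $v$. Since $\chi>0$, we have $v>0$. Because $f_j$ is odd, both $\tr f_j(\bar J)$ and $\sum_{|x|\le 3N}f_j(x/N)\E\xi_x$ vanish.

Let $j=j(N)$ be any sequence of integers with $N^{1/12}\le j\le N^{1/6}$. Then $\operatorname{Lip}(g_j)=o(N)$. After multiplication by $\sqrt{j/N}$, the error in (\ref{lin}) has mean $O(j^{5/2}N^{-1/2}\log N)=o(1)$. By lemma \ref{cornerclt}, $\sqrt j\,X(0,\psi_j)$ converges in law to a centered Gaussian of variance $v$. As the sequence was arbitrary, Fatou's lemma shows that for large $N$
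\begin{align}
\E X(0,\psi_j)^2\ge\frac v{2j}\qquad\text{for all } N^{1/12}\le j\le N^{1/6}. \nonumber
\end{align}

The large sieve inequality \cite{MV} states that if the real numbers $\theta_k$ are $\delta$-separated modulo one, then
\begin{align}
\sum_{1\le j\le N}\Big|\sum_kz_ke^{2\pi ij\theta_k}\Big|^2\le(N+\delta^{-1})\sum_k|z_k|^2 \nonumber
\end{align}
for all complex $z_k$. By (\ref{alpha}), the points $\bar a_k$ in the support of $\zeta$ are $c/N$-separated modulo one. Taking $\theta_k=\bar a_k$ and $z_k=\zeta(\bar a_k)b_k$ gives $\sum_{j\le N}X(0,\psi_j)^2\le C\sum_kb_k^2$. Therefore
\begin{align}
\E\sum_kb_k^2\ge c\sum_{N^{1/12}\le j\le N^{1/6}}\frac1j\ge c'\log n, \nonumber
\end{align}
and the proof of theorem \ref{main} is complete.

\end{document}
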